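# A Short Convergence Proof for the Weighted, Relaxed Gradient-Based Iterative Algorithm, with a Correction of Its Step Size Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Huang, Cui and Long stated a necessary and sufficient convergence condition for the weighted, relaxed gradient-based iterative (WRGI) algorithm for the generalized coupled conjugate and transpose Sylvester matrix equations. Assuming, as they do, a unique solution and positive weights, we derive the exact interval of convergent step sizes from one trace identity and the spectral theorem. The proof needs no real representation, Kronecker product or vectorization. The published condition turns out to be sufficient but not always necessary, so the published theorem is false as stated. We prove its sufficiency part in full and determine precisely for which coefficients its necessity part holds. The optimal step size and three exactly solvable counterexamples are also given.

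**Keywords:** coupled conjugate and transpose Sylvester matrix equations; gradient-based iterative algorithm; adjoint operator; convergence condition; optimal step size

**MSC:** 15A06; 15A24; 65F45

## 1. Introduction

Linear matrix equations occur throughout control and system theory, and gradient-based iterative (GI) algorithms solve them using only products of the coefficient matrices. The basic theoretical question about such an algorithm is which step sizes make it converge.

For the real coupled equations

$$\sum_{j=1}^{l}A_{ij}X_jB_{ij}=M_i,\quad i=1,\dots,s,$$

Ding and Chen [1] introduced the GI algorithm. Exact step size conditions and optimal parameters for real equations were studied by Zhou, Lam and Duan [2] and by Salkuyeh and Beik [3]. For complex equations containing conjugates or transposes of the unknowns, the usual approach is to replace each complex matrix by its real representation and then vectorize [4–7].

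This paper concerns the equations

$$L_i(X):=\sum_{j=1}^{l}\left(A_{ij}X_jB_{ij}+C_{ij}\overline{X_j}D_{ij}+E_{ij}X_j^TF_{ij}+G_{ij}X_j^HH_{ij}\right)=M_i,\quad i=1,\dots,s. \tag{1}$$

Here $X=(X_1,\dots,X_l)$ with $X_j\in\mathbb C^{r_j\times s_j}$ is unknown, $M_i\in\mathbb C^{m_i\times n_i}$, and the complex coefficients have compatible sizes. Beik et al. [8] gave a GI algorithm for equations of this type, and Wu, Huang, Cui and Long [9] added weights to obtain the WRGI algorithm. Their main result, Theorem 3 of [9], asserts the following: if (1) has a unique solution, then the algorithm converges to it from every start if and only if the step size satisfies

$$0<\mu<\frac{8}{\|T^{1/2}R\|_2^2}. \tag{2}$$

The matrices $T$ and $R$ are recalled in Section 2. The proof in [9] expands the error recursion into sixteen kinds of terms, takes the real representation of each, vectorizes, and factors the result.

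We work with the maps $L_i$ themselves, and none of these four steps is then needed. The tools are known. The real inner product on complex matrices is used for related equations in [10], and linear operators are used for finite iterative methods in [11]. Kim and Haldar [12] run least squares iterations directly with real-linear operators and their adjoints. The final eigenvalue argument is the classical one for the Richardson–Landweber iteration [13,14], and [2,3] are its closest counterparts for matrix equations.

Our contributions, for uniquely solvable equations (1) and positive weights, are as follows:

- We give a short proof of the exact convergence condition (Theorem 1) and of the optimal step size (Theorem 3). One identity handles all four types of terms in (1).
- We show that $R$ describes the direct sum of (1) and a second system that plays no part in the iteration. It follows that (2) is always sufficient, and we obtain an exact criterion for it to be necessary (Theorem 2).
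- We give examples in which (2) is not necessary. Thus Theorem 3 of [9] cannot be proved as printed, and Theorem 1 is its corrected form.

We have not found the splitting of $R$ or the failure of (2) in the literature.

Section 2 collects notation and lemmas. Section 3 states the algorithm and proves the results. Section 4 contains the examples, and Section 5 concludes.

## 2. Preliminaries

We use the following notation:

- $\overline A$, $A^T$ and $A^H$ are the conjugate, transpose and conjugate transpose of $A$, and $\mathrm i$ is the imaginary unit;
- $\|A\|$ and $\|A\|_2$ are the Frobenius and spectral norms;
- $\operatorname{vec}(A)$ stacks the columns of $A$, and $\otimes$ is the Kronecker product;
- $P(m,n)$ is the permutation matrix with $\operatorname{vec}(U^T)=P(m,n)\operatorname{vec}(U)$ for $U\in\mathbb C^{m\times n}$.

**Definition 1.** *Spaces of complex matrices are regarded as real vector spaces with the inner product $\langle U,W\rangle=\operatorname{Re}\operatorname{tr}(U^HW)$. For tuples of matrices, the inner products of the components are added. The adjoint of a real-linear map $L$ is denoted by $L^{\rm ad}$, so that $\langle L(X),W\rangle=\langle X,L^{\rm ad}(W)\rangle$.*

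This is the ordinary dot product of the real and imaginary parts of the entries, and it induces the Frobenius norm. Each $L_i$ is real-linear.

**Lemma 1** (spectral theorem [15])**.** *A self-adjoint operator $S$ on a finite-dimensional real inner product space has an orthonormal basis of eigenvectors. Its extreme eigenvalues are the minimum and maximum of $\langle X,SX\rangle$ over $\|X\|=1$.*

**Lemma 2.** *Let $\varphi$ be the identity, conjugation, transposition or conjugate transposition. For complex matrices of compatible sizes,*

$$\langle A\varphi(U)B,\,W\rangle=\langle U,\,\varphi(A^HWB^H)\rangle .$$

**Proof.** By cyclicity of the trace, the left side equals $\langle\varphi(U),A^HWB^H\rangle$. The map $\varphi$ only permutes real coordinates and changes their signs, so it preserves inner products. Apply it to both arguments and use $\varphi(\varphi(U))=U$. □

These two lemmas are all that Theorem 1 requires. The rest of this section is used only to compare that theorem with (2).

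**Definition 2** ([9])**.** *For $U=U_1+\mathrm iU_2$ with $U_1,U_2$ real, put*

$$U^\nabla=\begin{bmatrix}U_1&-U_2\\U_2&U_1\end{bmatrix},\qquad Q_n=\begin{bmatrix}0&I_n\\I_n&0\end{bmatrix}.$$

*Given weights $\alpha_i>0$, let $T=\operatorname{diag}(\alpha_1I_{4m_1n_1},\dots,\alpha_sI_{4m_sn_s})$. Let $R$ be the matrix, in vec coordinates, of the map that sends real matrices $Z_j\in\mathbb R^{2r_j\times2s_j}$ $(j=1,\dots,l)$ to the matrices*

$$\mathcal R_i(Z)=\sum_{j=1}^l\left(A_{ij}^\nabla Z_jB_{ij}^\nabla+C_{ij}^\nabla Q_{r_j}Z_jQ_{s_j}D_{ij}^\nabla+E_{ij}^\nabla Q_{s_j}Z_j^TQ_{r_j}F_{ij}^\nabla+G_{ij}^\nabla Z_j^TH_{ij}^\nabla\right),\quad i=1,\dots,s. \tag{3}$$

Writing out (3) with $\operatorname{vec}(AZB)=(B^T\otimes A)\operatorname{vec}(Z)$ gives exactly the block matrix in Equation (31) of [9].

**Lemma 3.** *For $U,V\in\mathbb C^{m\times n}$, let $\Phi(U,V)=U^\nabla+V^\nabla Q_n$. Then $\Phi$ is a real-linear bijection onto $\mathbb R^{2m\times2n}$, and*

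$$\|\Phi(U,V)\|^2=2\|U\|^2+2\|V\|^2 .$$

*Moreover, for complex $A$ and $B$ of compatible sizes,*

$$A^\nabla\Phi(U,V)B^\nabla=\Phi(AUB,AV\overline B),\quad Q_m\Phi(U,V)Q_n=\Phi(\overline U,\overline V),\quad \Phi(U,V)^T=\Phi(U^H,V^T).$$

**Proof.** In terms of real and imaginary parts,

$$\Phi(U,V)=\begin{bmatrix}U_1-V_2&V_1-U_2\\V_1+U_2&U_1+V_2\end{bmatrix}.$$

This shows that $\Phi$ is bijective, and the parallelogram law gives the norm formula. The three identities follow from $Q_n^T=Q_n$, $Q_n^2=I$ and the rules

$$(AU)^\nabla=A^\nabla U^\nabla,\qquad (U^\nabla)^T=(U^H)^\nabla,\qquad Q_mU^\nabla=\overline U^{\,\nabla}Q_n,$$

each of which is immediate from the block form. □

## 3. The WRGI Algorithm and Its Convergence Analysis

We first restate the algorithm of [9], without its stopping test.

> **Algorithm 1: The WRGI algorithm**
>
> **Step 1:** Choose a real step size $\mu$, weights $\alpha_i>0$ and tuples $X^{(i)}(0)$ for $i=1,\dots,s$. Put $X(0)=\sum_i\alpha_iX^{(i)}(0)$ and $k=0$.
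>
> **Step 2:** For $i=1,\dots,s$ and $p=1,\dots,l$, form $W_i=M_i-L_i(X(k))$ and
>
> $$X_p^{(i)}(k+1)=X_p^{(i)}(k)+\frac\mu4\left[A_{ip}^HW_iB_{ip}^H+C_{ip}^T\overline{W_i}D_{ip}^T+\overline{F_{ip}}W_i^T\overline{E_{ip}}+H_{ip}W_i^HG_{ip}\right]. \tag{4}$$
>
> **Step 3:** Put $X(k+1)=\sum_i\alpha_iX^{(i)}(k+1)$, increase $k$ by one, and repeat from Step 2.

Every tuple can occur as $X(0)$. Define

$$\lambda_{\max}=\max_{\|X\|=1}\sum_{i=1}^s\alpha_i\|L_i(X)\|^2,\qquad \lambda_{\min}=\min_{\|X\|=1}\sum_{i=1}^s\alpha_i\|L_i(X)\|^2 .$$

**Theorem 1.** *Let (1) have a unique solution $X^*$, and let all $\alpha_i>0$. The iterates $X(k)$ of Algorithm 1 converge to $X^*$ for all initial matrices if and only if*

$$0<\mu<\frac{8}{\lambda_{\max}}. \tag{5}$$

**Proof.** By Lemma 2, the bracket in (4) is the $p$th component of $L_i^{\rm ad}(W_i)$. Put $\tilde X(k)=X(k)-X^*$, so that $W_i=-L_i(\tilde X(k))$. Multiplying (4) by $\alpha_i$ and summing over $i$ gives

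$$\tilde X(k+1)=\left(I-\frac\mu4S\right)\tilde X(k),\qquad S=\sum_{i=1}^s\alpha_iL_i^{\rm ad}L_i . \tag{6}$$

The operator $S$ is self-adjoint, and $\langle X,SX\rangle=\sum_i\alpha_i\|L_i(X)\|^2$. This sum is positive for $X\ne0$, since otherwise $X^*+X$ would be a second solution. By Lemma 1, $S$ has an orthonormal eigenbasis $\{U_\nu\}$ whose eigenvalues $\lambda_\nu$ are positive, the extreme ones being $\lambda_{\min}$ and $\lambda_{\max}$. If $\tilde X(0)=\sum_\nu c_\nu U_\nu$, then

$$\tilde X(k)=\sum_\nu\left(1-\frac\mu4\lambda_\nu\right)^kc_\nu U_\nu . \tag{7}$$

This tends to zero for all choices of the $c_\nu$ if and only if $|1-\mu\lambda_\nu/4|<1$ for every $\nu$, which is (5). □

**Remark 1.** *The weights need not sum to one. Theorem 1 also holds if $X(0)$ is chosen independently of the $X^{(i)}(0)$. In that case (6) is valid from $k=1$ onward, which gives sufficiency, and the starts of Step 1 already give necessity.*

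**Remark 2.** *Condition (5) can be written in the same explicit form as (2). We have*

$$\operatorname{vec}L_i(X)=\sum_j\left(K_{ij}\operatorname{vec}X_j+N_{ij}\overline{\operatorname{vec}X_j}\right),$$

*where $K_{ij}=B_{ij}^T\otimes A_{ij}+(F_{ij}^T\otimes E_{ij})P(r_j,s_j)$ and $N_{ij}=D_{ij}^T\otimes C_{ij}+(H_{ij}^T\otimes G_{ij})P(r_j,s_j)$. Separating real and imaginary parts shows that $\lambda_{\max}=\|\widehat T^{1/2}\widehat R\|_2^2$, where $\widehat T=\operatorname{diag}(\alpha_iI_{2m_in_i})$ and $\widehat R$ has the blocks*

$$\widehat R_{ij}=\begin{bmatrix}\operatorname{Re}(K_{ij}+N_{ij})&-\operatorname{Im}(K_{ij}-N_{ij})\\ \operatorname{Im}(K_{ij}+N_{ij})&\operatorname{Re}(K_{ij}-N_{ij})\end{bmatrix}.$$

*Thus Theorem 3 of [9] becomes correct once $T,R$ are replaced by $\widehat T,\widehat R$, which have half as many rows and columns.*

We now compare (5) with (2). Introduce the companion maps

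$$L_i^\sharp(Y)=\sum_{j=1}^l\left(A_{ij}Y_j\overline{B_{ij}}+C_{ij}\overline{Y_j}\,\overline{D_{ij}}+E_{ij}Y_j^H\overline{F_{ij}}+G_{ij}Y_j^T\overline{H_{ij}}\right).$$

Let $S^\sharp=\sum_i\alpha_i(L_i^\sharp)^{\rm ad}L_i^\sharp$, and let $\lambda^\sharp_{\max}$ be its largest eigenvalue.

**Theorem 2.** *Let all $\alpha_i>0$. Then $R^TTR$ is orthogonally similar to $S\oplus S^\sharp$, and hence*

$$\|T^{1/2}R\|_2^2=\max\{\lambda_{\max},\lambda^\sharp_{\max}\}. \tag{8}$$

*If in addition (1) has a unique solution, then the following hold:*

1. *Condition (2) implies that Algorithm 1 converges to this solution for all initial matrices.*
2. *Condition (2) is necessary for such convergence if and only if $\lambda^\sharp_{\max}\le\lambda_{\max}$.*

**Proof.** Substitute $Z_j=\Phi(X_j,Y_j)$ in (3). Lemma 3 gives

$$\mathcal R_i(Z)=\Phi\left(L_i(X),L_i^\sharp(Y)\right).$$

Let $z$ stack the vectors $\operatorname{vec}(Z_j)$. By the norm formula of Lemma 3,

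$$z^Tz=2\|X\|^2+2\|Y\|^2,\qquad z^TR^TTRz=2\langle X,SX\rangle+2\langle Y,S^\sharp Y\rangle .$$

So $(X,Y)\mapsto z/\sqrt2$ is a linear isometry onto the domain of $R$, and it identifies the quadratic forms of $S\oplus S^\sharp$ and $R^TTR$. A self-adjoint operator is determined by its quadratic form, so the similarity and (8) follow. By (8), the interval (2) is contained in the interval (5), with equality exactly when $\lambda^\sharp_{\max}\le\lambda_{\max}$. Theorem 1 now gives both assertions. □

**Remark 3.** *The gap in [9] occurs after its Equation (50), where convergence is identified with $I-\frac\mu4R^TTR$ having spectral radius less than one. The error matrices have the form $\Phi(\tilde X_j(k),0)$, so they fill only half of the space on which $R$ acts, and the eigenvalues of $S^\sharp$ never enter the iteration. The gap is harmless in some cases. For instance, if all $E_{ij}$ and $G_{ij}$ vanish and all $B_{ij}$ and $D_{ij}$ are real, then $L_i^\sharp=L_i$ and (2) is exact.*

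Formula (7) also determines the rate of convergence.

**Theorem 3.** *Under the assumptions of Theorem 1, and with the start of Step 1, put $q(\mu)=\max\{|1-\mu\lambda_{\min}/4|,\,|1-\mu\lambda_{\max}/4|\}$. Then*

$$\|X(k)-X^*\|\le q(\mu)^k\,\|X(0)-X^*\|,$$

*with equality for all $k$ for some $X(0)\neq X^*$. The factor $q$ has the unique minimizer*

$$\mu_{\rm opt}=\frac{8}{\lambda_{\max}+\lambda_{\min}},\qquad q(\mu_{\rm opt})=\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}.$$

**Proof.** The bound follows from (7), and an eigenvector for one of the extreme eigenvalues gives equality. Next,

$$\lambda_{\max}-\lambda_{\min}=\lambda_{\max}\left(1-\frac\mu4\lambda_{\min}\right)+\lambda_{\min}\left(\frac\mu4\lambda_{\max}-1\right)\le(\lambda_{\max}+\lambda_{\min})\,q(\mu).$$

Equality holds exactly when both parentheses equal $q(\mu)$, that is, when $\mu=\mu_{\rm opt}$. □

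By Theorem 2, $q(\mu)$ is at most the spectral radius of $I-\frac\mu4R^TTR$. The error bound (53) of [9] therefore remains valid. The step size (54) of [9], however, need not be optimal, as Example 2 shows.

**Corollary 1.** *Under the assumptions of Theorem 1, put*

$$c_{ij}=\|A_{ij}\|_2\|B_{ij}\|_2+\|C_{ij}\|_2\|D_{ij}\|_2+\|E_{ij}\|_2\|F_{ij}\|_2+\|G_{ij}\|_2\|H_{ij}\|_2 .$$

*Algorithm 1 converges to $X^*$ for all initial matrices whenever $0<\mu<8/\sum_{i,j}\alpha_ic_{ij}^2$.*

**Proof.** We have $\|L_i(X)\|\le\sum_jc_{ij}\|X_j\|$. The Cauchy–Schwarz inequality gives $\lambda_{\max}\le\sum_{i,j}\alpha_ic_{ij}^2$, and Theorem 1 applies. □

Since the square of a sum of four numbers is at most four times the sum of their squares, this contains Corollary 1 of [9].

## 4. Examples

All values below are exact, and coefficients that are not listed are zero. In each example $S$ is a positive multiple of the identity and the domain and codomain have equal dimension. Hence the solution exists and is unique for every right-hand side.

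**Example 1.** *Consider $X+2\mathrm iX^T=M$ in $\mathbb C^{n\times n}$, with $s=l=1$, $\alpha_1=1$, $A_{11}=B_{11}=F_{11}=I$ and $E_{11}=2\mathrm iI$.*

The bracket in (4) is $W-2\mathrm iW^T$, where $W=-(\tilde X+2\mathrm i\tilde X^T)$. It equals $-5\tilde X$, so $S=5I$ and

$$\tilde X(k+1)=\left(1-\frac{5\mu}{4}\right)\tilde X(k).$$

The algorithm converges from every start exactly when $0<\mu<8/5$.

On the other hand, $L_1^\sharp(Y)=Y+2\mathrm iY^H$. The map $Y\mapsto\mathrm iY^H$ is an orthogonal involution that fixes $(1+\mathrm i)I$ and negates $(1-\mathrm i)I$. Hence $S^\sharp$ has the eigenvalues $9$ and $1$, the matrix $R$ is nonsingular, and (2) reads $0<\mu<8/9$. The inequality $\|R\|_2\ge3$ can also be checked directly from (3), because

$$\mathcal R_1(Z)=3Z\quad\text{for}\quad Z=\begin{bmatrix}-I&I\\I&I\end{bmatrix}.$$

The step $\mu=1$ violates (2), yet it divides the norm of the error by four at each iteration. So Theorem 3 of [9] fails in every dimension $n$, even when $R$ has full column rank.

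**Example 2.** *For $t>0$, consider the scalar equation $(1+t)x-tx^T=M$, with $s=l=1$, $\alpha_1=1$, $A_{11}=1+t$, $E_{11}=-t$ and $B_{11}=F_{11}=1$.*

Here $S=I$. The convergence interval is $(0,8)$, and $\mu_{\rm opt}=4$ reaches the solution in one step. The companion map $y\mapsto(1+t)y-t\overline y$ has singular values $1$ and $1+2t$. Thus (2) reads $0<\mu<8/(1+2t)^2$, which can be an arbitrarily small part of the true interval. The step size declared optimal in Theorem 4 of [9] is

$$\frac{8}{\sigma_{\max}^2(T^{1/2}R)+\sigma_{\min}^2(T^{1/2}R)}=\frac{8}{(1+2t)^2+1}.$$

Its convergence factor is $1-2/((1+2t)^2+1)$, which tends to $1$ as $t\to\infty$.

**Example 3.** *Consider $X_1+X_2=M_1$ and $X_1+(\mathrm iI)X_2(\mathrm iI)=M_2$ in $\mathbb C^{n\times n}$. Take $\alpha_1=\alpha_2=1/2$, $A_{22}=B_{22}=\mathrm iI$, and all other $A_{ij},B_{ij}$ equal to $I$.*

The parallelogram law gives $S=I$, so the convergence interval is $(0,8)$. However, $L_1^\sharp(Y)=L_2^\sharp(Y)=Y_1+Y_2$, so $S^\sharp$ has the eigenvalues $2$ and $0$, and (2) reads $0<\mu<4$. The failure therefore does not depend on transposed or conjugated unknowns. Also, $R$ is singular although the solution is unique, so the full-rank condition in Theorem 1 of [9] is not necessary either.

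## 5. Concluding Remarks

For uniquely solvable equations (1) and positive weights, Lemma 2 identifies the WRGI algorithm with the Richardson iteration for the weighted normal equations. The exact convergence interval and the optimal step size can then be read from the eigenvalues of one self-adjoint operator. The real representation used in [9] adds the spectrum of a companion operator. As a result, condition (2) is always sufficient, and it is necessary precisely when $\lambda^\sharp_{\max}\le\lambda_{\max}$.

Other step size conditions obtained by vectorizing a real representation could be examined with Lemma 3. We have made that comparison only for [9].
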